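# Monotone Optimal Assignments and Supermodular Values in Multidimensional Matching Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when an optimal matching of two populations with vector attributes preserves the componentwise order. The populations have positive $C^2$ densities $\rho$ and $\sigma$ on rectangles, and the surplus is a sum of supermodular terms, one for each attribute. With two attributes, every rectangular submarket has an increasing optimal assignment for every such surplus if and only if
$$\sup\ \rho^{-1}\partial_{12}\log\rho\ \le\ \inf\ \sigma^{-1}\partial_{12}\log\sigma .$$
The same inequality characterizes supermodularity of wages and submodularity of profits in all submarkets, for $C^1$ surpluses of this form. No concavity is assumed. Among nondegenerate $C^2$ surpluses with two attributes, the additive form is itself necessary, up to relabeling and one-sided terms. With three or more attributes, increasing optimal assignments exist in all submarkets for all such surpluses only when the market splits into independent blocks of size at most two, and we characterize those markets exactly.

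**Key words:** Supermodularity, monotone comparative statics, assortative matching, optimal transport

## 1. Introduction

Assortative matching is one of the basic consequences of supermodularity. If workers and jobs are each described by one number and the surplus of a match is supermodular, then it is optimal to give better workers better jobs (Lorentz 1953, Becker 1973). This paper asks what remains of that theorem when workers and jobs are described by vectors. Given a density $\rho$ of workers and a density $\sigma$ of jobs, consider
$$\underset{\pi}{\text{maximize}}\ \Big\{\int s(\boldsymbol x,\boldsymbol y)\,d\pi:\ \pi\text{ has marginals }\rho\text{ and }\sigma\Big\}.\tag{1}$$
We want to know when a worker who is better in every attribute receives a job that is better in every attribute.

The dual of (1) consists of a wage function $u$ and a profit function $v$. Each is the value of a parametric optimization problem defined by the other:
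$$u(\boldsymbol x)=\max_{\boldsymbol y}\{s(\boldsymbol x,\boldsymbol y)-v(\boldsymbol y)\},\qquad v(\boldsymbol y)=\max_{\boldsymbol x}\{s(\boldsymbol x,\boldsymbol y)-u(\boldsymbol x)\}.\tag{2}$$
Suppose that $s=\sum_i s_i(x_i,y_i)$ with every $s_i$ supermodular. If $v$ were submodular, lattice programming (Topkis 1998) would give a supermodular $u$ and an increasing choice of job. But $v$ is determined by the marginal constraints, and those constraints have no lattice structure to which this argument applies.

Our starting point is the work of Chen, Hu and He (2013). They show that maximization under two linear equations with non-negative coefficients preserves concavity together with supermodularity. Their Example 3 shows that this fails with three equations, and that the optimizer need not be monotone even with two. They close by asking when the optimizer is monotone and what happens beyond two dimensions.

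Their example also contains a clue. For negative definite $2\times2$ matrices $P$ and $Q$, the maximizer of $\boldsymbol y'P\boldsymbol y+\boldsymbol z'Q\boldsymbol z$ subject to $\boldsymbol y+\boldsymbol z=\boldsymbol x$ is
$$\boldsymbol y=\frac{\operatorname{adj}(P)\,Q+\det(Q)\,I}{\det(P+Q)}\,\boldsymbol x .$$
It is increasing when the first quadratic form is supermodular and the second is submodular. This suggests that in two dimensions monotonicity depends on which side of the problem is the *more* complementary one. We make this comparison exact for problem (1), and answer both of their questions for that problem.

The quantity to be compared is
$$\kappa_\rho=\frac1\rho\,\frac{\partial^2\log\rho}{\partial x_1\partial x_2}.$$
Theorem 1 shows that with two attributes, the inequality $\sup\kappa_\rho\le\inf\kappa_\sigma$ yields an increasing optimal assignment for every integrable surplus of the above form. The inequality is also necessary if the conclusion is to hold in every rectangular submarket. In fact, if an increasing assignment is merely *feasible* in every submarket, then one is *optimal* in every submarket, for each of these surpluses. Theorem 2 shows that, up to relabeling and terms that do not affect (1), no other nondegenerate $C^2$ surplus has this property. Theorem 3 gives the corresponding characterization of the densities in all higher dimensions.

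We give three applications. The first concerns labor markets with two skills. The second shows that the vector quantile map of a smooth log-supermodular bivariate density with finite mean has a supermodular potential. The third concerns repositioning in the plane under bounds on the displacement.

The closest earlier work is Lindenlaub (2017). For separable complementary technologies she shows that the Jacobian of the assignment has positive principal minors, which leaves its off-diagonal signs open. She obtains those signs in closed form for Gaussian attributes and a bilinear surplus. Lindenlaub and Postel-Vinay (2023) study multidimensional sorting under search frictions. Fan et al. (2022) use supermodularity of the transport potential as a hypothesis. Increasing maps between bivariate laws, without optimality, underlie the dependence orders of Schriever (1987) and Fang and Joe (1992). Caffarelli (2000) obtains a different kind of conclusion, contraction of the optimal map, by comparing second derivatives of log-densities. For finite dimensional problems without lattice constraints, see also Quah (2007) and Chen, Long and Qi (2021). We know of no earlier characterization of the distributions for which (1) has increasing solutions.

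The proof of Theorem 1 borrows three ideas.

- Sukeda and Sei (2024) introduced $\kappa_\rho$ under the name *relative local dependence*. They showed that it depends only on the copula, is constant for the Frank copula, and is a local version of Kendall's $\tau$. The last fact gives the easy direction of Theorem 1.
- Auricchio (2021) reduces a transport problem with separable cost to the choice of the joint law of one source coordinate and one target coordinate.
- Fathi et al. (2020) use entropic regularization to prove structural properties of optimal maps. Our regularizer is applied to the law of $(x_1,y_2)$ and is the free energy of the Mallows model (Starr 2009).

The new step is that, with this regularizer, the two cross effects of the assignment satisfy a pair of differential inequalities that obeys a maximum principle.

Section 2 presents the main results, Section 3 the applications, and Section 4 some open questions. Proofs not given in the text are in the appendix.

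We use the following terminology. A *rectangle* is a product of intervals. Vectors are ordered componentwise, and *increasing* is meant in the weak sense. A function $f$ is *supermodular* if $f(\boldsymbol x)+f(\boldsymbol y)\le f(\boldsymbol x\wedge\boldsymbol y)+f(\boldsymbol x\vee\boldsymbol y)$, and *submodular* if $-f$ is supermodular. We write $\partial_i$ for the derivative in the $i$th argument.

A *market* is a pair of positive $C^2$ probability densities $\rho,\sigma$ on open, possibly unbounded, rectangles $\boldsymbol X,\boldsymbol Y\subset\Re^n$. A *submarket* is their restriction to compact rectangles $\boldsymbol R\subset\boldsymbol X$ and $\boldsymbol R'\subset\boldsymbol Y$ of equal positive mass. A *matching* is a feasible $\pi$ in (1). An *assignment* is a map $T$ that pushes $\rho$ forward to $\sigma$, and it is *optimal* if the matching it induces solves (1). Assignments that agree almost everywhere (a.e.) are identified.

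A surplus is *separable supermodular* if $s=\sum_i s_i(x_i,y_i)$ with each $s_i$ continuous and supermodular. It is *integrable* if $|s(\boldsymbol x,\boldsymbol y)|\le A(\boldsymbol x)+B(\boldsymbol y)$ for some $A\in L^1(\rho)$ and $B\in L^1(\sigma)$. *Equilibrium payoffs* are locally Lipschitz, integrable functions $u,v$ such that $u(\boldsymbol x)+v(\boldsymbol y)\ge s(\boldsymbol x,\boldsymbol y)$ and $\int u\rho+\int v\sigma$ is the optimal value of (1). In a submarket with a $C^1$ surplus they exist and satisfy (2) (Villani 2009, Chapter 5).

We repeatedly use *Helly's theorem*: a sequence of increasing maps from a rectangle into a compact rectangle has a subsequence that converges a.e. to an increasing map (Brunk et al. 1956).

## 2. Main results

We first characterize the distributions when there are two attributes. We then turn to the surplus and to higher dimensions.

**THEOREM 1.** *For a market with $n=2$, the following statements are equivalent.*

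*(a) $\kappa_\rho(\boldsymbol x)\le\kappa_\sigma(\boldsymbol y)$ for all $\boldsymbol x\in\boldsymbol X$ and $\boldsymbol y\in\boldsymbol Y$.*

*(b) In every submarket, every separable supermodular surplus has an increasing optimal assignment.*

*(c) In every submarket and for every separable supermodular $C^1$ surplus, every equilibrium wage $u$ is supermodular and every equilibrium profit $v$ is submodular.*

*(d) Every submarket has an increasing assignment.*

*If they hold, then the conclusions of (b) and (c) also hold in the whole market, provided that the surplus is integrable.*

The main work is to prove that (a) implies (b). We prepare for it with three lemmas in a normalized setting. Let $\rho,\sigma$ be positive $C^2$ densities with uniform marginals on $\boldsymbol U=[0,1]^2$, let $s_1,s_2$ be polynomials with $\partial_{12}s_i>0$ on $\boldsymbol U$, and fix a real number $c$.

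We parameterize matches by $a=x_1$ and $b=y_2$. Let $\mathcal M$ be the set of densities $m$ on $\boldsymbol U$ with uniform marginals and $\int m\log m<\infty$, and let $M(a,b)=\int_0^a\int_0^b m$. Each $m\in\mathcal M$ determines the remaining coordinates $x_2=\xi(a,b)$ and $y_1=\eta(a,b)$ through
$$\int_0^{\xi(a,b)}\rho(a,t)\,dt=\int_0^b m(a,t)\,dt,\qquad \int_0^{\eta(a,b)}\sigma(t,b)\,dt=\int_0^a m(t,b)\,dt.\tag{3}$$
If $(a,b)$ has density $m$, then $(a,\xi)$ has density $\rho$ and $(\eta,b)$ has density $\sigma$. This defines a matching with total surplus
$$J(m)=\int_{\boldsymbol U}\big[s_1(a,\eta)+s_2(\xi,b)\big]\,m .$$
The first lemma is a version of the reduction of Auricchio (2021).

**LEMMA 1.** *The optimal value of (1) is $\sup_{\mathcal M}J$.*

For $\varepsilon>0$ consider the regularized problem
$$\underset{m\in\mathcal M}{\text{maximize}}\ \ J(m)-\varepsilon\Big[\int m\log m-\frac c2\int Mm\Big].\tag{4}$$

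**LEMMA 2.** *Problem (4) has a solution $m$ that is positive and $C^1$ on $\boldsymbol U$. It satisfies $\log m=\alpha+\beta+cM$ for some $\alpha,\beta\in C^1(\boldsymbol U)$ with*
$$\varepsilon\alpha_a=\partial_1s_1(a,\eta),\qquad \varepsilon\beta_b=\partial_2s_2(\xi,b).\tag{5}$$

Subscripts $a$ and $b$ denote partial derivatives. The third lemma is the maximum principle. Each of its two inequalities involves derivatives in one direction only.

**LEMMA 3.** *Let $m,\lambda_1,\lambda_2$ be positive and continuous on $\boldsymbol U$. Suppose that $p,\ p_b,\ (p_b/m)_b$ and $q,\ q_a,\ (q_a/m)_a$ exist and are continuous on $\boldsymbol U$. Suppose also that $p=0$ for $b\in\{0,1\}$, that $q=0$ for $a\in\{0,1\}$, and that*
$$(p_b/m)_b\le D,\qquad (q_a/m)_a\le -D,\qquad\text{where }D=\lambda_2p-\lambda_1q .$$
*Then $p\ge0$ and $q\ge0$.*

*Proof:* Fix $a$ and let $(b_0,b_1)$ be a component of $\{b:p(a,b)<0\}$. Then $p$ vanishes at both ends, so $p_b(a,b_0)\le0\le p_b(a,b_1)$. Hence
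$$\int_{b_0}^{b_1}D\,db\ \ge\ \frac{p_b}{m}(a,b_1)-\frac{p_b}{m}(a,b_0)\ \ge\ 0.\tag{6}$$
Summing over components and integrating in $a$ gives $\int_{\{p<0\}}D\ge0$. In the same way, $\int_{\{q<0\}}D\le0$. Subtracting, we get
$$\int_{\{p<0\le q\}}D-\int_{\{q<0\le p\}}D\ \ge\ 0 .$$
Since $D<0$ on the first set and $D>0$ on the second, both sets are null. Therefore $\{p<0\}$ and $\{q<0\}$ agree up to a null set, and $\int_{\{p<0\}}D=0$.

It follows that for a.e. $a$ and every component $(b_0,b_1)$, both inequalities in (6) are equalities and $q<0$ a.e. on the component. Thus $p_b(a,b_0)=0$, and $(p_b/m)_b=D\ge\lambda_2p$ on the component. Integrating twice shows that $r=-p(a,\cdot)$ satisfies $0\le r(b)\le C\int_{b_0}^b r$ for a constant $C$. Gronwall's inequality gives $r=0$, which is impossible.

So for a.e. $a$ there is no component. The relatively open sets $\{p<0\}$ and $\{q<0\}$ are therefore null, and hence empty. □

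*Proof of Theorem 1:* **(a) implies (b).** Fix a submarket. Dividing both densities by their common mass multiplies $\kappa_\rho$ and $\kappa_\sigma$ by the same number. Under a smooth increasing change of each coordinate, $\rho$ and $\partial_{12}\log\rho$ acquire the same Jacobian factor, so $\kappa_\rho$ is unchanged. Such changes also preserve increasing maps and separable supermodular surpluses. We may therefore assume that $\rho,\sigma$ have uniform marginals on $\boldsymbol U$, and choose $c$ with $\kappa_\rho\le c\le\kappa_\sigma$.

Assume first that the $s_i$ are polynomials with $\partial_{12}s_i>0$. Take $m$ from Lemma 2. By (3), $\xi$ and $\eta$ are $C^1$, with $\xi_b=m/\rho>0$ and $\eta_a=m/\sigma>0$. Here and below, $\rho$ is evaluated at $(a,\xi)$ and $\sigma$ at $(\eta,b)$. Define
$$p=-\rho\,\xi_a,\qquad q=\sigma\,\eta_b,\qquad \lambda_1=\frac{\partial_{12}s_1(a,\eta)}{\varepsilon\sigma},\qquad \lambda_2=\frac{\partial_{12}s_2(\xi,b)}{\varepsilon\rho},$$
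and let $D=\lambda_2p-\lambda_1q$. Since $\xi(a,0)=\eta(0,b)=0$ and $\xi(a,1)=\eta(1,b)=1$, the boundary conditions of Lemma 3 hold.

The right sides of (5) are $C^1$. Hence both mixed derivatives of $\alpha$ exist and equal $\lambda_1q$, and both mixed derivatives of $\beta$ exist and equal $-\lambda_2p$. Consequently
$$(\log m)_{ab}=(\log m)_{ba}=cm-D.\tag{7}$$
Differentiating (3) gives
$$p=\int_0^{\xi}\partial_1\rho(a,t)\,dt-\int_0^b m_a(a,t)\,dt,\qquad q=\int_0^a m_b(t,b)\,dt-\int_0^{\eta}\partial_2\sigma(t,b)\,dt.$$
It follows that
$$\frac{p_b}{m}=(\partial_1\log\rho)(a,\xi)-(\log m)_a,\qquad \frac{q_a}{m}=(\log m)_b-(\partial_2\log\sigma)(\eta,b).$$
Differentiating once more and using (7), we obtain
$$\Big(\frac{p_b}{m}\Big)_b=D-(c-\kappa_\rho)\,m\le D,\qquad \Big(\frac{q_a}{m}\Big)_a=-D-(\kappa_\sigma-c)\,m\le-D .$$
Lemma 3 now gives $\xi_a\le0$ and $\eta_b\ge0$.

Define $b(\boldsymbol x)$ by $\xi(x_1,b(\boldsymbol x))=x_2$. It is increasing because $\xi_a\le0<\xi_b$. Since $\eta$ is increasing, so is
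$$T_\varepsilon(\boldsymbol x)=\big(\eta(x_1,b(\boldsymbol x)),\ b(\boldsymbol x)\big).$$
This map is an assignment with total surplus $J(m)$.

On $\mathcal M$ we have $\int m\log m\ge0$ and $0\le\int Mm\le1$. Optimality in (4) therefore gives, for every $\tilde m\in\mathcal M$,
$$J(m)\ \ge\ J(\tilde m)-\varepsilon\Big(\int\tilde m\log\tilde m+|c|\Big).$$
By Lemma 1, the total surplus of $T_\varepsilon$ tends to the optimal value as $\varepsilon\to0$. By Helly's theorem and dominated convergence, a subsequence converges a.e. to an increasing optimal assignment.

Now let $s_i$ be any continuous supermodular function. Its Bernstein polynomials are supermodular and converge to it uniformly. Adding $x_iy_i/k$ to the $k$th one makes its mixed derivative positive. Another application of Helly's theorem proves (b).

**(a) implies (c).** Let $T$ be an increasing optimal assignment. Then $u(\boldsymbol x)+v(T\boldsymbol x)=s(\boldsymbol x,T\boldsymbol x)$ a.e., while $u+v\ge s$ everywhere. The first-order condition gives
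$$\partial_1u(\boldsymbol x)=\partial_1s_1(x_1,T_1(\boldsymbol x))\quad\text{a.e.}$$
The right side is increasing in $x_2$. Integrating in $x_1$ and using continuity shows that $u$ is supermodular.

For $v$ we use the reflection in Lemma 1 of Chen, Hu and He (2013). Replace $(x_2,y_2)$ by $(-x_2,-y_2)$. The surplus remains separable supermodular, and both $\kappa_\rho$ and $\kappa_\sigma$ change sign. So (a) holds in the reflected market with the two populations interchanged. Hence the reflected profit is supermodular, which means that $v$ is submodular.

**Each of (b) and (c) implies (d).** This is clear for (b). Under (c), take $s=x_1y_1+x_2y_2$. Then $u$ is convex and $\nabla u$ is an assignment (Brenier 1991). The right partial derivatives of a convex supermodular function are increasing.

**(d) implies (a).** Kendall's $\tau$ of a bivariate density is $2P-1$, where $P$ is the probability that two independent draws are comparable. An increasing assignment maps comparable pairs to comparable pairs. So in every submarket the $\tau$ of the workers is at most the $\tau$ of the jobs.

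Let $\boldsymbol R$ be a square of side $\delta$ and mass $\mu$ that shrinks to $\boldsymbol x^0$. Then
$$\tau=\frac{2}{\mu^2}\int_{\boldsymbol x\le\tilde{\boldsymbol x}}\big[\rho(\boldsymbol x)\rho(\tilde{\boldsymbol x})-\rho(x_1,\tilde x_2)\rho(\tilde x_1,x_2)\big]\,d\boldsymbol x\,d\tilde{\boldsymbol x},$$
where both points range over $\boldsymbol R$. The integrand equals
$$\rho(\boldsymbol x^0)^3\big(\kappa_\rho(\boldsymbol x^0)+o(1)\big)(\tilde x_1-x_1)(\tilde x_2-x_2).$$
Since $\mu\sim\rho(\boldsymbol x^0)\delta^2$, we get $\tau=(\kappa_\rho(\boldsymbol x^0)+o(1))\,\mu/18$, as in Sukeda and Sei (2024). Comparing with a square of the same mass around $\boldsymbol y^0$ gives $\kappa_\rho(\boldsymbol x^0)\le\kappa_\sigma(\boldsymbol y^0)$.

**The whole market.** Exhaust $(\boldsymbol X,\boldsymbol Y)$ by submarkets $(\boldsymbol R_k,\boldsymbol R_k')$, and let $T_k$ be increasing optimal assignments in them. Apply Helly's theorem with values in the closure of $\boldsymbol Y$ in $[-\infty,\infty]^2$. A diagonal subsequence converges a.e. to an increasing map $T$ that pushes $\rho$ to $\sigma$.

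The surplus is uniformly integrable over all measures whose marginals are dominated by $\rho$ and $\sigma$. Hence the total surplus of $T_k$ converges to that of $T$. Given any matching $\pi$, restrict it to $\boldsymbol R_k\times\boldsymbol R_k'$ and complete it to a matching $\pi_k$ of that submarket. The masses removed and added tend to zero, so $\int s\,d\pi_k\to\int s\,d\pi$. Since $T_k$ is at least as good as $\pi_k$, the assignment $T$ is optimal. The proof of (c) applies without change. □

**REMARK 1.** The reflection argument also describes the matching from the side of the jobs. Under (a), there is an optimal assignment of workers to jobs in which $x_i$ is increasing in $y_i$ and decreasing in $y_j$ for $j\ne i$. Thus the two attributes are complements for one population and substitutes for the other.

**REMARK 2.** Condition (a) holds if $\log\rho$ is submodular and $\log\sigma$ is supermodular. This is the case $c=0$. The theorem also covers markets in which both populations have positively dependent attributes, or both have negatively dependent attributes.

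The restriction to separable surpluses in Theorem 1 is forced by its conclusion.

**THEOREM 2.** *Consider a market with $n=2$ and a $C^2$ surplus $s$ whose matrix $[\partial^2s/\partial x_i\partial y_j]$ is everywhere nonsingular. Every submarket has an increasing optimal assignment for $s$ if and only if both of the following hold.*

*(i) $\sup\kappa_\rho\le\inf\kappa_\sigma$.*

*(ii) Possibly after interchanging $y_1$ and $y_2$,*
$$s(\boldsymbol x,\boldsymbol y)=s_1(x_1,y_1)+s_2(x_2,y_2)+A(\boldsymbol x)+B(\boldsymbol y),\qquad\partial_{12}s_1>0,\quad\partial_{12}s_2>0.$$

The next theorem shows that only products of one and two dimensional markets survive in higher dimensions.

**THEOREM 3.** *For a market with $n\ge3$, the following statements are equivalent.*

*(a) In every submarket, every separable supermodular surplus has an increasing optimal assignment.*

*(b) The set $\{1,\dots,n\}$ has a partition into singletons and pairs such that both $\rho$ and $\sigma$ are products of densities over its blocks. On each pair, the factor of $\rho$ is log-submodular and the factor of $\sigma$ is log-supermodular.*

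Two examples show the limits of these results.

**EXAMPLE 1 (three attributes).** Let $\rho$ be uniform on $(0,1)^3$, and let $\sigma$ be proportional to $\exp(y_1y_3+y_2y_3)$ on the same cube. Skills are independent and $\log\sigma$ is supermodular. By Theorem 3, some separable supermodular surplus has no increasing optimal assignment in some submarket. So Remark 2 does not extend to $n=3$.

**EXAMPLE 2 (Gaussian markets).** Let $\rho,\sigma$ be bivariate normal with standard marginals and correlations $r,r'$, and let $s=x_1y_1+x_2y_2$. The optimal assignment of the whole market is linear, with eigenvalues $\sqrt{(1\pm r')/(1\pm r)}$ in the directions $(1,\pm1)$. It is increasing exactly when $r\le r'$.

On the other hand, $\kappa_\rho=r/[(1-r^2)\rho]$ is unbounded unless $r=0$. So condition (a) of Theorem 1 holds exactly when $r\le0\le r'$. This shows that (a) is not necessary for one market and one surplus. It also shows that Gaussian sorting is fragile: if $0<r<r'$, then some submarket has no increasing assignment at all.

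## 3. Applications

### 3.1. Labor markets with two skills

Let $\boldsymbol x$ be a worker's cognitive and manual skills, and let $\boldsymbol y$ be the corresponding requirements of a job, as in Lindenlaub (2017). Because $\kappa$ depends only on the copula, Theorem 1(a) can be checked without knowing the marginal distributions or the particular separable supermodular technology.

The Frank copula with parameter $\theta$ has $\kappa=2\theta$. The Clayton copula $C$ with parameter $\theta>0$ has $\kappa=\theta(1+2\theta)/[(1+\theta)C]$ (Sukeda and Sei 2024). Together with Example 2, these formulas give the following table.

| Copula of workers | Copula of jobs | Theorem 1(a) holds exactly when |
|---|---|---|
| Independence | Any | $\log\sigma$ is supermodular |
| Frank, $\theta$ | Frank, $\theta'$ | $\theta\le\theta'$ |
| Frank, $\theta$ | Clayton, $\theta'>0$ | $2\theta\le\theta'(1+2\theta')/(1+\theta')$ |
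| Frank, $\theta$ | Gaussian, $r'>0$ | $\theta\le\pi r'/\sqrt{1-r'^2}$ |
| Gaussian, $r$ | Gaussian, $r'$ | $r\le0\le r'$ |

Under these conditions there is an optimal assignment in which more manual skill leads to a job with weakly higher cognitive requirements. For a $C^1$ technology, the wage return to each skill increases with the other skill. The skills do not interact in production, so this complementarity in wages is created entirely by market clearing.

### 3.2. Vector quantiles

The *vector quantile map* of a law $\sigma$ on $\Re^2$ is the a.e. unique gradient $\nabla\psi$ of a convex function that pushes the uniform law on $(0,1)^2$ to $\sigma$ (McCann 1995). Unlike a scalar quantile function, it need not be increasing.

**COROLLARY 1.** *Let $\sigma$ be a positive $C^2$ density with finite mean on an open rectangle in $\Re^2$. If $\log\sigma$ is supermodular, then $\nabla\psi$ is increasing and $\psi$ is supermodular.*

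*Proof:* Apply Theorem 1 with $\rho$ uniform and $s=x_1y_1+x_2y_2$, which is integrable. The resulting increasing optimal assignment is cyclically monotone (Villani 2009, Theorem 5.10), so it equals $\nabla\psi$. In particular, $\partial_1\psi$ is increasing in $x_2$. □

Fan et al. (2022, Lemma 1 and Property 3) show that if $\psi$ is supermodular, then the Lorenz map of an allocation is dominated by that of the identical allocation. Corollary 1 supplies a sufficient condition that can be read from the density, without solving a transport problem.

### 3.3. Repositioning with bounded displacement

Suppose that resources spread over a planar region must be moved from a density $\rho$ to a density $\sigma$. Moving a unit from $\boldsymbol x$ to $\boldsymbol y$ costs $h_1(y_1-x_1)+h_2(y_2-x_2)$, where $h_1,h_2$ are finite convex functions. Each displacement $y_i-x_i$ must lie in a closed interval $I_i$. This includes rectilinear distance with range limits or one-way restrictions.

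**COROLLARY 2.** *Suppose that Theorem 1(a) holds. If the repositioning problem is feasible in a submarket, then it has an optimal solution given by an increasing map.*

*Proof:* The surplus $-\sum_i[h_i(y_i-x_i)+k\operatorname{dist}(y_i-x_i,I_i)]$ is separable supermodular. Let $T_k$ be an increasing optimal assignment for it. The moving cost of $T_k$ is at most the constrained optimal cost, and its total constraint violation is $O(1/k)$. By Helly's theorem, a subsequence converges a.e. to an increasing assignment, which is feasible and optimal. □

## 4. Conclusion

For positive $C^2$ densities on rectangles, we have characterized in every dimension $n\ge2$ the markets in which all separable supermodular surpluses admit increasing optimal assignments in all submarkets. In two dimensions, the answer is a comparison of the relative local dependence of the two populations. The same comparison governs the supermodularity of wages. In higher dimensions, the market must split into blocks of size at most two.

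Two questions remain open. The first is to characterize monotonicity in a single market, without requiring it in submarkets. Example 2 shows that for a fixed surplus the answer is different. The second concerns a fixed surplus in higher dimensions. The proof of Theorem 3 uses a surplus that is not bilinear, so it does not decide when vector quantile maps are increasing for $n\ge3$.

## References

Ambrosio, L., N. Gigli, G. Savaré. (2008). *Gradient flows in metric spaces and in the space of probability measures*, 2nd ed. Birkhäuser.

Auricchio, G. (2021). On the Pythagorean structure of the optimal transport for separable cost functions. arXiv:2105.07278.

Becker, G.S. (1973). A theory of marriage: Part I. *Journal of Political Economy* **81**(4) 813–846.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* **44**(4) 375–417.

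Brunk, H.D., G.M. Ewing, W.R. Utz. (1956). Some Helly theorems for monotone functions. *Proceedings of the American Mathematical Society* **7** 776–783.

Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* **214** 547–563.

Chen, X., P. Hu, S. He. (2013). Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Operations Research* **61**(5) 1166–1173. Numbering follows the manuscript *Preservation of supermodularity in two dimensional parametric optimization problems and its applications*.

Chen, X., D.Z. Long, J. Qi. (2021). Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Operations Research* **69**(1) 1–12.

Di Marino, S., A. Gerolin. (2020). An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *Journal of Scientific Computing* **85** 27.

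Fan, Y., M. Henry, B. Pass, J.A. Rivero. (2022). Lorenz map, inequality ordering and curves based on multidimensional rearrangements. arXiv:2203.09000, version of December 2022.

Fang, Z., H. Joe. (1992). Further developments on some dependence orderings for continuous bivariate distributions. *Annals of the Institute of Statistical Mathematics* **44** 501–517.

Fathi, M., N. Gozlan, M. Prod'homme. (2020). A proof of the Caffarelli contraction theorem via entropic regularization. *Calculus of Variations and Partial Differential Equations* **59** 96.

Lindenlaub, I. (2017). Sorting multidimensional types: Theory and application. *Review of Economic Studies* **84**(2) 718–789.

Lindenlaub, I., F. Postel-Vinay. (2023). Multidimensional sorting under random search. *Journal of Political Economy* **131**(12).

Lorentz, G.G. (1953). An inequality for rearrangements. *American Mathematical Monthly* **60** 176–179.

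McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal* **80**(2) 309–323.

Quah, J.K.H. (2007). The comparative statics of constrained optimization problems. *Econometrica* **75**(2) 401–431.

Schriever, B.F. (1987). An ordering for positive dependence. *Annals of Statistics* **15**(3) 1208–1214.

Starr, S. (2009). Thermodynamic limit for the Mallows model on $S_n$. *Journal of Mathematical Physics* **50** 095208.

Sukeda, I., T. Sei. (2024). Relative local dependence of bivariate copulas. arXiv:2407.16948.

Topkis, D.M. (1998). *Supermodularity and complementarity*. Princeton University Press.

Villani, C. (2009). *Optimal transport: Old and new*. Springer.

## Appendix

### Proof of Lemma 1

Each $J(m)$ is the total surplus of a matching, so $\sup J$ is at most the optimal value.

Conversely, let $\pi$ be a matching under which $(x_1,y_2)$ has a density $m\in\mathcal M$. Given $x_1=a$, the pair $(x_2,y_2)$ is a coupling of $\rho(a,\cdot)$ and $m(a,\cdot)$. The increasing coupling of these laws is $(\xi(a,b),b)$, and by the one dimensional theorem it maximizes the expectation of $s_2$. Conditioning on $y_2$ treats $s_1$ in the same way. Hence $\int s\,d\pi\le J(m)$.

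For an arbitrary matching $\pi$, partition $\boldsymbol U$ into small squares. On each product of two squares, replace $\pi$ by the multiple of $\rho\otimes\sigma$ with the same mass. The result is a matching with a bounded density, so the preceding bound applies to it. As the squares shrink, its total surplus tends to that of $\pi$ by uniform continuity of $s$. □

### Proof of Lemma 2

Define $\hat\xi(a,z)$ and $\hat\eta(z,b)$ by $\int_0^{\hat\xi}\rho(a,t)\,dt=z$ and $\int_0^{\hat\eta}\sigma(t,b)\,dt=z$. Both are $C^1$ on $\boldsymbol U$ and increasing in $z$. Write $M_a=\int_0^bm(a,t)\,dt$ and $M_b=\int_0^am(t,b)\,dt$, so that $\xi=\hat\xi(a,M_a)$ and $\eta=\hat\eta(M_b,b)$.

**Step 1: existence.** Let
$$\Lambda_1(a,b,z)=\int_0^z\partial_1s_1(a,\hat\eta(t,b))\,dt,\qquad \Lambda_2(a,b,z)=\int_0^z\partial_2s_2(\hat\xi(a,t),b)\,dt .$$
Both are $C^1$ and convex in $z$. The derivative in $b$ of $\int_0^{M_a}s_2(\hat\xi(a,t),b)\,dt$ is $s_2(\xi,b)\,m+\Lambda_2(a,b,M_a)$, and its values at $b=0$ and $b=1$ do not depend on $m$. Together with the symmetric identity, this gives
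$$J(m)=\text{constant}-\int_{\boldsymbol U}\big[\Lambda_1(a,b,M_b)+\Lambda_2(a,b,M_a)\big].\tag{8}$$
Thus $J$ is concave and continuous in $L^1$, and hence weakly upper semicontinuous.

Along a maximizing sequence for (4), $\int m\log m$ is bounded. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$. The functions $M$ are uniformly Lipschitz and so converge uniformly, which implies that $\int Mm$ converges. Since $\int m\log m$ is weakly lower semicontinuous, a maximizer $m$ exists.

**Step 2: the first-order condition.** Let $\tilde m\in\mathcal M$ and $d=\tilde m-m$, so that $d$ has zero marginals. By (8) and Fubini's theorem, the derivative of $J$ at $m$ in the direction $d$ is $\int(\Psi_1+\Psi_2)\,d$, where
$$\Psi_1=\int_0^a\partial_1s_1(t,\eta(t,b))\,dt,\qquad \Psi_2=\int_0^b\partial_2s_2(\xi(a,t),t)\,dt .$$
The derivative of $\int Mm$ is $\int Md+\int(1-a-b+M)\,d=2\int Md$.

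Put $W=(\Psi_1+\Psi_2)/\varepsilon+cM$. Optimality of $m$ and convexity of the entropy give
$$\int W\tilde m-\int\tilde m\log\tilde m\ \le\ \int Wm-\int m\log m\qquad\text{for all }\tilde m\in\mathcal M .$$
For a bounded measurable $W$, the unique maximizer of the left side over $\mathcal M$ has the form $\exp(W+f_1(a)+f_2(b))$ with $f_1,f_2$ bounded and measurable. This is the existence theorem for Schrödinger potentials with a bounded cost (Di Marino and Gerolin 2020).

Set $\alpha=\Psi_1/\varepsilon+f_2(b)$ and $\beta=\Psi_2/\varepsilon+f_1(a)$. Then $\log m=\alpha+\beta+cM$ a.e., equation (5) holds in integrated form, and $m$ lies between two positive constants.

**Step 3: a linear estimate.** Suppose that Lipschitz functions $Z,V$ on $[0,1]$ satisfy
$$Z'=A(V+r_1),\qquad V'=BZ+r_2,\qquad Z(0)=Z(1)=0,\tag{9}$$
where $1/C\le A\le C$ and $0\le B\le C$. We claim that
$$\|Z\|_\infty+\|V\|_\infty\le C'\big(\|r_1\|_\infty+\|r_2\|_\infty\big),\tag{10}$$
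with $C'$ depending only on $C$. Indeed,
$$0=\int(ZV)'=\int\big(AV^2+Ar_1V+BZ^2+r_2Z\big),\qquad \|Z\|_\infty\le C\big(\|V\|_2+\|r_1\|_\infty\big).$$
These relations bound $\|V\|_2$, and then $\|Z\|_\infty$, by a multiple of $\|r_1\|_\infty+\|r_2\|_\infty$. The equation for $V'$ then bounds $\|V\|_\infty$.

**Step 4: Lipschitz continuity.** Put $z=M_a$, $w=\alpha+cM$ and $\phi(a,b,z)=\partial_2s_2(\hat\xi(a,z),b)/\varepsilon$. The function $\phi$ is $C^1$ with $\phi_z\ge0$. The function $w$ is Lipschitz in $a$, uniformly in $b$. For all $a$ in a set of full measure, we have, a.e. in $b$,
$$z_b=e^{\beta+w},\qquad \beta_b=\phi(a,b,z),\qquad z(a,0)=0,\quad z(a,1)=1.\tag{11}$$

For two such values $a\ne\tilde a$, let $Z,V,r_1$ be the difference quotients of $z,\beta,w$ between $a$ and $\tilde a$. They satisfy (9). Here $A$ is the logarithmic mean of $m(a,b)$ and $m(\tilde a,b)$, while $B$ and $r_2$ are the averages of $\phi_z$ and $\phi_a$ over the segment from $(a,b,z(a,b))$ to $(\tilde a,b,z(\tilde a,b))$.

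By (10), $V$ is bounded independently of $a$ and $\tilde a$. Since $\beta_b$ is also bounded, $\beta$ agrees a.e. with a Lipschitz function on $\boldsymbol U$. Interchanging the roles of $a$ and $b$ gives the same for $\alpha$. We use these representatives and set $m=e^{\alpha+\beta+cM}$. Then $m,\xi,\eta$ are Lipschitz, and by continuity (5) and (11) hold everywhere.

**Step 5: differentiability.** Now $w_a=\partial_1s_1(a,\eta)/\varepsilon+cz$ is continuous. Therefore $A,B,r_1,r_2$, viewed as functions of $(a,\tilde a)$ with values in $C[0,1]$, extend continuously to $a=\tilde a$.

Apply (10) to the difference of two systems (9). It shows that $(Z,V)$ is a uniformly continuous function of $(a,\tilde a)$ on $\{a\neq\tilde a\}$, so it also extends continuously to $a=\tilde a$. Thus $\beta_a$ exists and is continuous, and $\beta\in C^1(\boldsymbol U)$. By symmetry $\alpha\in C^1(\boldsymbol U)$, and hence $m\in C^1(\boldsymbol U)$. □

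### Proof of Theorem 2

Sufficiency and the necessity of (i) follow from Theorem 1. We prove that (ii) is necessary.

**Step 1: an increasing map $T$ of $\boldsymbol U$ that preserves Lebesgue measure is a.e. the identity or the interchange of coordinates.** Since $[\boldsymbol 0,\boldsymbol x]\subset T^{-1}[\boldsymbol 0,T\boldsymbol x]$, we have $T_1T_2\ge x_1x_2$. The two sides have the same integral, so they are equal a.e. Similarly, $(1-T_1)(1-T_2)=(1-x_1)(1-x_2)$ a.e. Hence on a set $\boldsymbol G$ of full measure, $T\boldsymbol x$ is $(x_1,x_2)$ or $(x_2,x_1)$.

Let $I_1,I_2$ be disjoint open intervals. No point of $I_1\times I_2$ is comparable with a point of $I_2\times I_1$. So comparable points of $\boldsymbol G\cap(I_1\times I_2)$ follow the same alternative. Any two points of this set have a common upper bound in it, so all of them follow the same alternative.

The alternative is therefore constant on each of the two open triangles separated by the diagonal. It is the same on both, since otherwise $T$ would map almost all of $\boldsymbol U$ into one triangle.

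**Step 2: small submarkets.** Fix $(\boldsymbol x^0,\boldsymbol y^0)$, let $K=[\partial^2s/\partial x_i\partial y_j]$ at that point, and fix $t,t'>0$. Consider the submarket
$$\boldsymbol x^0+[0,\delta]\times[0,t\delta],\qquad \boldsymbol y^0+[0,\delta']\times[0,t'\delta'],$$
where $\delta'$ is chosen to make the masses equal. Optimal assignments do not change if $s$ is replaced by
$$\tilde s=s(\boldsymbol x,\boldsymbol y)-s(\boldsymbol x,\boldsymbol y^0)-s(\boldsymbol x^0,\boldsymbol y)+s(\boldsymbol x^0,\boldsymbol y^0).$$

Rescale both rectangles to $\boldsymbol U$ and let $\delta\to0$. The normalized densities tend uniformly to $1$. The function $\tilde s/(\delta\delta')$ tends uniformly to $\boldsymbol x'\tilde K\boldsymbol y$, where $\tilde K=\operatorname{diag}(1,t)\,K\operatorname{diag}(1,t')$. By Helly's theorem and the stability of optimal matchings (Villani 2009, Theorem 5.20), the limit problem has an increasing optimal assignment.

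By Step 1, this assignment is the identity or the interchange. A linear map that is cyclically monotone on a square is symmetric and positive semidefinite. So either $\tilde K$, or $\tilde K$ with its columns interchanged, is symmetric and positive semidefinite.

In particular, for all $t,t'>0$, either $t'K_{12}=tK_{21}$ or $K_{11}=tt'K_{22}$. This forces $K_{12}=K_{21}=0$ or $K_{11}=K_{22}=0$. Nonsingularity and semidefiniteness then make the other two entries positive. Since $\boldsymbol X\times\boldsymbol Y$ is connected, the same case occurs at every point. After relabeling, $K$ is everywhere diagonal with positive diagonal entries.

**Step 3: the form of $s$.** Since $\partial^2\tilde s/\partial x_2\partial y_1=0$, the function $\tilde s(\boldsymbol x,(y_1,y_2^0))$ does not depend on $x_2$. Call it $s_1(x_1,y_1)$, and define $s_2(x_2,y_2)=\tilde s(\boldsymbol x,(y_1^0,y_2))$ in the same way. Then $\tilde s-s_1-s_2$ has zero gradient in $\boldsymbol x$ and vanishes at $\boldsymbol x=\boldsymbol x^0$. This proves (ii). □

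### Proof of Theorem 3

Suppose that (b) holds. In a submarket, the normalized densities factor over the blocks. Each singleton block has an increasing optimal assignment by the one dimensional theorem. Each pair has one by Theorem 1, because $\kappa_\rho\le0\le\kappa_\sigma$ for its normalized factors. The product of these assignments is increasing. It is optimal because every matching induces a matching on each block.

Now suppose that (a) holds. We study submarkets that are thin in all coordinates but one, which we label $n$.

**Step 1: thin submarkets.** Fix compact segments in $\boldsymbol X$ and $\boldsymbol Y$ parallel to the $n$th axis. Thicken them symmetrically to rectangles whose widths in the coordinates $i<n$ are $t_i\delta$ and $t_i'\delta$. Choose the positive numbers $t_i,t_i'$ so that the two masses agree to leading order as $\delta\to0$. Adjust one width by $o(\delta)$ so that they agree exactly. Since $n\ge3$, the pair $(t_i,t_i')$ can be prescribed arbitrarily for any one $i$.

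Map each rectangle onto $\boldsymbol C=[0,1]^n$. Use affine maps in the coordinates $i<n$. In the last coordinate, which we call $z$, use the distribution function of the normalized density along the segment. The resulting probability densities $\rho_\delta,\sigma_\delta$ tend uniformly to $1$, and uniformly on $\boldsymbol C$,
$$\sigma_\delta-\rho_\delta=\delta f+o(\delta),\qquad f=\sum_{i<n}\big(x_i-\tfrac12\big)\gamma_i(z),\qquad \gamma_i=t_i'\,\partial_i\log\sigma-t_i\,\partial_i\log\rho .$$
The derivatives in $\gamma_i$ are evaluated at the points of the two segments with parameter $z$.

Choose a smooth $h$ with $h(0)=h'(0)=0$ such that $h''$ is strictly increasing with values in $[1,2]$. Put
$$H(\boldsymbol j)=\tfrac12\sum_{i<n}j_i^2+h(j_n).$$
The surplus $-H((\boldsymbol y-\boldsymbol x)/\delta)$ on $\boldsymbol C\times\boldsymbol C$ is separable supermodular, and it remains so in the original coordinates. Let $T_\delta$ be an increasing optimal assignment for it, and let $\boldsymbol j^\delta(\boldsymbol x)=(T_\delta\boldsymbol x-\boldsymbol x)/\delta$.

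**Step 2: the limit problem.** Let $\mathcal J$ be the set of fields $\boldsymbol j\in L^2(\boldsymbol C;\Re^n)$ such that
$$\int\boldsymbol j\cdot\nabla\varphi=\int f\varphi\qquad\text{for all }\varphi\in C^\infty(\boldsymbol C).\tag{12}$$
It is nonempty because $\int f=0$. Take any $\boldsymbol j^*\in\mathcal J$. Solving a Neumann problem for the error term gives a field $\boldsymbol F=\delta\boldsymbol j^*+o(\delta)$ in $L^2$ with $\int\boldsymbol F\cdot\nabla\varphi=\int(\sigma_\delta-\rho_\delta)\varphi$.

The densities $\mu_t=(1-t)\rho_\delta+t\sigma_\delta$ then solve the continuity equation with square integrable velocity $\boldsymbol F/\mu_t$. By the superposition principle (Ambrosio et al. 2008, Theorem 8.2.1), they are the time marginals of a random integral curve of this velocity. The endpoints of the curve form a matching. Optimality of $T_\delta$ and Jensen's inequality give
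$$\int H(\boldsymbol j^\delta)\,\rho_\delta\ \le\ \int_0^1\!\!\int H\Big(\frac{\boldsymbol F}{\delta\mu_t}\Big)\mu_t\,d\boldsymbol x\,dt\ \longrightarrow\ \int H(\boldsymbol j^*).$$

So a subsequence of $\boldsymbol j^\delta$ converges weakly in $L^2$ to some $\boldsymbol j$. Expanding the identity $\int[\varphi(T_\delta\boldsymbol x)-\varphi(\boldsymbol x)]\rho_\delta=\int(\sigma_\delta-\rho_\delta)\varphi$ to first order shows that $\boldsymbol j\in\mathcal J$. By lower semicontinuity, $\boldsymbol j$ minimizes $\int H$ on $\mathcal J$. Hence $\nabla H(\boldsymbol j)$ is the gradient of a Sobolev function $\psi$:
$$\partial_i\psi=j_i\quad(i<n),\qquad \partial_n\psi=h'(j_n).\tag{13}$$
Moreover, $j_i$ is increasing in $x_l$ whenever $l\ne i$, since this property of $\boldsymbol j^\delta$ passes to weak limits.

**Step 3: signs.** Let $e(t)=-\cos\pi t$ and $c_0=\int_0^1(t-\frac12)e(t)\,dt>0$. For an increasing function $g$ on $[0,1]$ we have $\int ge\ge0$, with equality only if $g$ is a.e. constant.

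Taking $\varphi=e(x_i)e(z)$ in (12) therefore gives $\int\gamma_ie\ge0$. Since $t_i$ and $t_i'$ are arbitrary,
$$\int e\,\partial_i\log\rho\,dz\ \le\ 0\ \le\ \int e\,\partial_i\log\sigma\,dz$$
on all segments. Applying this to short segments gives
$$\partial_{in}\log\rho\le0\le\partial_{in}\log\sigma\quad\text{everywhere}.\tag{14}$$
In particular, each $\gamma_i$ is increasing. It is constant only if both derivatives in (14) vanish along their segments.

**Step 4: at most one $\gamma_i$ is nonconstant.** Let $i,l<n$ be distinct, and take $\varphi=e(x_i)e(x_l)$ in (12). The right side is zero and the left side is a sum of two non-negative terms. So $j_i$ does not depend on $x_l$. By (13), $\partial_i\partial_l\,h'(j_n)=0$ in the sense of distributions.

Next take $\varphi=\partial_i\partial_l\int_0^z\chi$, where $\chi$ is smooth with compact support in the interior of $\boldsymbol C$ and the integral is in the last variable. Each term of $f$, and each $j_r$ with $r<n$, is independent of $x_i$ or of $x_l$, and so contributes zero to (12). What remains is $\partial_i\partial_l\,j_n=0$.

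Thus for a.e. $z$, both $j_n$ and $h'(j_n)$ are sums of univariate functions of $x_1,\dots,x_{n-1}$. Because $h'$ is strictly convex, it has strictly increasing increments. So $j_n$ can depend on at most one of these variables. If we put
$$a_i(z)=\int j_n\,e(x_i)\,dx_1\cdots dx_{n-1},\qquad b_i(z)=\int h'(j_n)\,e(x_i)\,dx_1\cdots dx_{n-1},$$
then for a.e. $z$ at most one $a_i(z)$ is nonzero.

On the other hand, $j_n$, $h'(j_n)$ and $2j_n-h'(j_n)$ are increasing in $x_i$, so $0\le b_i\le2a_i$. Take $\varphi=e(x_i)\chi(z)$ in (12), with $\chi$ smooth and compactly supported in $(0,1)$, and integrate by parts in $x_i$. By (13),
$$a_i'=\pi^2\int\psi\,e(x_i)\,dx_1\cdots dx_{n-1}-c_0\gamma_i .$$
Hence $a_i$ is $C^1$ with an absolutely continuous derivative, and
$$a_i''=\pi^2b_i-c_0\gamma_i'\le2\pi^2a_i .$$

If $a_i$ vanishes at an interior point, then so does $a_i'$, because $a_i\ge0$. Gronwall's inequality then gives $a_i\equiv0$, so $b_i\equiv0$ and $\gamma_i'\equiv0$. Therefore $a_i>0$ throughout $(0,1)$ whenever $\gamma_i$ is nonconstant. This can happen for at most one $i$.

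**Step 5: the blocks.** Steps 3 and 4 apply with any coordinate $k$ in the role of $n$. They show that for any two lines parallel to the $k$th axis, one in $\boldsymbol X$ and one in $\boldsymbol Y$, there is at most one $i\ne k$ such that $\partial_{ik}\log\rho$ or $\partial_{ik}\log\sigma$ is somewhere nonzero on its line.

Let $L$ be $\log\rho$ or $\log\sigma$. Near a point where $\partial_{ik}L\ne0$, we have $\partial_{lk}L=0$ for all $l\ne i,k$. So $\partial_{ik}L$ is locally independent of the other coordinates there. Fix the $i$th and $k$th coordinates. The set where $\partial_{ik}L$ takes a given nonzero value is then both open and closed in the remaining rectangle. Thus $\partial_{ik}L$ depends only on the $i$th and $k$th coordinates.

Call $\{i,k\}$ *active* if $\partial_{ik}\log\rho$ or $\partial_{ik}\log\sigma$ is not identically zero. Suppose that $\{i,k\}$ and $\{l,k\}$ are both active, with $i\neq l$. If they are active for the same density, the previous paragraph gives one line parallel to the $k$th axis on which each of the two derivatives is somewhere nonzero. If they are active for different densities, we choose the two lines separately. Either case contradicts the first paragraph of this step.

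So the active pairs are disjoint. Together with the remaining singletons they form a partition. All mixed derivatives of $\log\rho$ and $\log\sigma$ across different blocks vanish, so both densities factor over the blocks. The signs in (14) give the remaining assertion of (b). □
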